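# Kernel Online Newton Algorithm with Optimal Regret at Quadratic Cost in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order online learning in a Reproducing Kernel Hilbert Space (RKHS) attains optimal regret for curved losses, but round $t$ costs order $t^2$ operations. Subspace approximations reduce this cost to the square of the effective dimension, and their regret bounds are then no longer optimal. We show that both properties can be obtained together. Under the capacity condition with exponent $\gamma\in(0,1]$, let $d=T^{\gamma/(1+\gamma)}$ be the effective dimension at the optimal regularization. Our algorithm, Compressed Kernel Newton, has the optimal expected regret $O(d)$ for all Lipschitz exp-concave losses, with $\tilde O(d^2)$ memory and amortized time per round. The previous cost of optimal regret was $\tilde O(\min\{T^2,d^{4/(1-\gamma)}\})$ for the square loss and $O(T^2)$ in general. The algorithm maintains short unbiased expansions of the gradient and the Hessian, and computes its step through the Representer Theorem. We also prove that $\Omega(d^2)$ kernel evaluations per round are necessary for this class of losses. More generally, the minimax regret with $B$ operations per round is $\tilde\Theta(T^{\gamma/(1+\gamma)}+TB^{-1/(2\gamma)})$.

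## 1 Introduction

Online learning in an RKHS provides non-parametric prediction without any assumption on the distribution of the data. First-order methods have regret of order $\sqrt T$ over $T$ rounds. For curved losses, the Online Newton Step [2] and its kernel version [3] replace $\sqrt T$ by the effective dimension of the inputs, which can be much smaller.

The price is a matrix that grows in every round. The natural target is a cost quadratic in the effective dimension, since this is what the Online Newton Step costs in a Euclidean space of that dimension. Calandriello, Lazaric and Valko [4] reached this cost with a weaker regret bound. Jézéquel, Gaillard and Rudi [5] recovered the optimal regret for the square loss, at a much higher cost. To our knowledge, it has remained open whether one algorithm can achieve both.

The obstacle is that these methods project onto a small subspace. The projection error is small in each round, but it can correlate with the losses and accumulate. Our construction instead resembles the one that Zhang, Tang, Wang and Ding [1] use for policy optimization. They replace the gradient and the Hessian by unbiased finite sums in $\mathcal H_K$ and $\mathcal H_K\otimes\mathcal H_K$, minimize a regularized auxiliary function over the whole RKHS, and make this problem finite by the Representer Theorem. Their sums grow with the amount of data. We determine how short such sums can be in online learning, and show how to maintain them quickly.

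This paper makes two contributions:

- We propose **Compressed Kernel Newton**, which keeps $O(d)$ terms for the Hessian and $\tilde O(d^2)$ terms for the gradient. The gradient is shortened by a random walk on its coefficients, along directions that are almost invisible in the Newton metric. Finding all these directions takes $\tilde O(T)$ coordinate descent steps over the entire run. The regret bound is within a constant factor of that of the exact method.
- We prove a matching lower bound. This determines, up to logarithmic factors, the optimal regret for every computational budget and every capacity exponent.

## 2 Preliminaries

### 2.1 Online learning with curved losses

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$ and RKHS $\mathcal H_K$. In round $t$ the learner receives $x_t$, predicts $\hat y_t\in[-1,1]$, suffers $\ell_t(\hat y_t)$, and observes a subgradient $g_t$ of $\ell_t$ at $\hat y_t$. Inputs and losses may depend on the past. We write $\phi_t=K(x_t,\cdot)$ and

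$$R_T(f)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big).$$

**Assumption 2.1 (Curved losses).** There is $\sigma>0$ such that, for all $u,v\in[-1,1]$, the subgradient $g$ returned at $u$ satisfies $|g|\le1$ and

$$\ell_t(v)\ge\ell_t(u)+g(v-u)+\frac\sigma2g^2(v-u)^2. \tag{1}$$

This is the curvature condition of [3, 4]. After rescaling, it holds for every Lipschitz exp-concave loss [2]. The square loss $(u-y_t)^2/4$ with $|y_t|\le1$ satisfies it with $\sigma=1/2$, even for all real $v$.

We call a fixed $f\in\mathcal H_K$ *admissible* if $|f(x_t)|\le1$ for all $t$. This includes the unit ball. For the square loss, we call every $f$ admissible. When the data sequence is fixed in advance, $f$ can be the best function in hindsight.

The learner accesses inputs only through the kernel. A kernel evaluation, an operation on real numbers and a random draw each cost one unit of time. An input or a number takes one unit of memory. The notation $\tilde O,\tilde\Theta$ hides powers of $\log T$ and constants depending on $\sigma$ and $\gamma$.

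### 2.2 Effective dimension and kernel Newton methods

Let $\mathbf K$ be the Gram matrix of $x_1,\dots,x_T$, and define

$$d_{\rm eff}(\mu)=\operatorname{tr}\mathbf K(\mathbf K+\mu I)^{-1},\qquad \Gamma(\mu)=\ln\det(I+\mathbf K/\mu)=\int_\mu^\infty\frac{d_{\rm eff}(s)}s\,ds.$$

The *capacity condition* with exponent $\gamma\in(0,1]$ states that $d_{\rm eff}(\mu)\le(T/\mu)^\gamma$ for all $\mu>0$. It implies

$$\Gamma(\mu)\le\gamma^{-1}(T/\mu)^\gamma. \tag{2}$$

The exact kernel Newton method has regret of order $\lambda\|f\|^2+\Gamma(\lambda)$ at regularization $\lambda$ [3]. On the unit ball, the two terms balance at $\lambda=d:=T^{\gamma/(1+\gamma)}$.

Several methods reduce its cost. The sketch in [3] multiplies the cost by $p^2$ and the regret bound by $1/p$, for a chosen $p\le1$. The method of [4] works in an adaptive Nyström subspace and pays for both the approximation and the changes of subspace. For the square loss, [5] attains regret $\tilde O(d)$ at cost $\tilde O(d^{4/(1-\gamma)})$, which improves on $T^2$ only when $\gamma<\sqrt2-1$. Its cost falls to $\tilde O(d^4)$ if all inputs are known in advance. Also for the square loss, the second-order method of [6] has nearly optimal regret at cost $o(T)$ when the eigenvalues decay with polynomial degree at least 10.

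Our components have the following precedents. Sampling the Hessian by online leverage scores comes from [3, 7], and unbiased removal of support vectors appears in [8]. Random walks that eliminate coefficients come from discrepancy theory [9, 10]. Related methods compress kernel expansions by repeated halving [11] or by moving along null vectors [12]. The new step is to run the walk in the Newton metric, with an accuracy tied to the size of the coefficients. This avoids storing or factoring the Gram matrix of the gradient terms.

## 3 The Newton step from compressed derivatives

For $p\in\mathcal H_K$, let $p\otimes p$ be the operator $h\mapsto\langle p,h\rangle p$. We first describe what the algorithm stores.

**Definition 3.1.** A *state* consists of a dictionary $D$ of past rounds with weights $w_s>0$, and a list of *atoms* $(a_i,u_i)$. Each $a_i$ is a positive weight, and each $u_i$ is a scalar multiple of one kernel section. The compressed gradient, the Newton metric and the auxiliary function are

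$$S=\sum_ia_iu_i,\qquad A=\lambda I+\sum_{s\in D}w_s\,\phi_s\otimes\phi_s,$$

$$\Phi(h)=\langle S,h\rangle+\frac\sigma2\sum_{s\in D}w_s\big(h(x_s)-\hat y_s\big)^2+\frac{\sigma\lambda}2\|h\|^2. \tag{3}$$

The Hessian of $\Phi$ is $\sigma A$. The regularizer in [1] is cubic because the Hessian there is indefinite. Here a quadratic one suffices.

**Lemma 3.1 (Representer Theorem [13]).** Let $\Omega$ be strictly increasing, and let $c$ be any real function. Every minimizer over $\mathcal H_K$ of $c(h(x_1),\dots,h(x_k))+\Omega(\|h\|)$ lies in the span of $K(x_1,\cdot),\dots,K(x_k,\cdot)$.

Write $p_D=(p(x_s))_{s\in D}$, and let $\mathbf K_D$ be the Gram matrix of the dictionary. Applying Lemma 3.1 after a translation shows that only the dictionary enters a matrix inverse.

**Theorem 3.2.** Let $P=(\mathbf K_D+\lambda\operatorname{diag}(w_s^{-1}))^{-1}$. The minimizer of $\Phi$ is

$$h=-\frac S{\sigma\lambda}+\sum_{s\in D}\beta_s\phi_s,\qquad\beta=P\Big(\hat y_D+\frac{S_D}{\sigma\lambda}\Big), \tag{4}$$

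where $\hat y_D=(\hat y_s)_{s\in D}$. Moreover, for all $p,q\in\mathcal H_K$,

$$\langle p,A^{-1}q\rangle=\lambda^{-1}\big(\langle p,q\rangle-p_D^\top Pq_D\big). \tag{5}$$

Appendix A gives the derivation. A prediction thus has cost quadratic in $|D|$ but only linear in the number of atoms, so we can afford about $|D|^2$ atoms.

To remove atoms, we need a change of weights that moves many of them and hardly changes $S$ in the norm $\|p\|_{A^{-1}}=\langle p,A^{-1}p\rangle^{1/2}$. The next lemma finds one. A *row product* of a matrix $G$ is the computation of one entry of $Gz$.

**Lemma 3.3 (Direction search (B)).** Let $n\ge8$, $0<\nu\le\theta$ and $\Lambda=1+\sqrt{2\ln(16n)}$. Let $G\succeq0$ be an $n\times n$ matrix with diagonal entries at most $\theta$. There is a randomized search that uses $O(n(\theta/\nu)\ln n)$ row products and single-coordinate updates, and either reports failure or returns $z$ with

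$$\|z\|_\infty\le\Lambda,\qquad\|z\|_2^2\ge n/4,\qquad z^\top Gz\le\nu n/4. \tag{6}$$

If $\operatorname{tr}G(G+\nu I)^{-1}\le n/64$, it succeeds with probability at least $1/2$.

## 4 The regret and computational cost of Compressed Kernel Newton

We first state the algorithm. We then bound its regret and cost, and show that the resulting trade-off is optimal.

### 4.1 The Compressed Kernel Newton method

The parameters are $\lambda\ge1$, $\rho\ge m\ge1$ and $M\ge1$. Here $m$ controls the dictionary size, $M$ controls the number of atoms, and $\rho$ is the allowance for regret. Set

$$L=1+\ln T,\quad N=TL,\quad\theta=\frac\rho{TL^2},\quad n=\lceil2048M\rceil,\quad\kappa=\lceil\log_2(16(384NL+1))\rceil.$$

An atom is at *level* $j\ge0$ if $2^j\le a_i<2^{j+1}$. With $\Lambda$ as in Lemma 3.3, the *charge* of level $j$ is $c_j=2^jn/(16\Lambda^2)$. Since $n\ge2048$, we have $c_j\ge1$.

**Algorithm 1: Compressed Kernel Newton**

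Start with the empty state and the counter $Q=0$. In each round $t$:

1. Receive $x_t$. Compute $h_t(x_t)$, where $h_t$ minimizes (3). Predict its projection $\hat y_t$ onto $[-1,1]$.
2. Receive $g_t$ and compute $\tau_t=\|g_t\phi_t\|_{A^{-1}}^2\in[0,1]$. If $\tau_t=0$ or $g_t(h_t(x_t)-\hat y_t)<0$, end the round.
3. *Arrival.* With probability $\tau_t$, add $t$ to $D$ with $w_t=g_t^2/\tau_t$. In either case, add the atom $(r_t,\,g_t\phi_t/r_t)$, where $r_t=1+\sqrt{\tau_t/\theta}$.
4. While some level $j$ has at least $n$ atoms, select $n$ of them and do the following.
   - *Search.* Apply Lemma 3.3 to $G_{il}=\langle u_i,A^{-1}u_l\rangle$ with $\nu=2^{-j}\theta$, making up to $\kappa$ independent attempts. If all fail, restart.
   - *Reweighting.* Draw one uniform sign $\omega$. Add $\omega2^{j-1}z_i/\Lambda$ to each selected $a_i$, and add $c_j$ to $Q$.
   - *Rounding.* For each atom with $a_i<1$, set its weight to 1 with probability $a_i$, and delete it otherwise.

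After Step 3 and after each pass through Step 4, also restart if

$$|D|>3m+3,\qquad\text{or}\qquad\sum_ia_i>24N,\qquad\text{or}\qquad Q>384NL. \tag{7}$$

A restart empties the state, resets $Q$, and ends the round.

The test in Step 2 is the usual way to handle a constraint by discarding gradient steps that point outward [14].

Restarts divide the run into *epochs*. Within an epoch $A$ only increases, so the atom created in round $t$ always satisfies $\|u\|_{A^{-1}}^2\le\tau_t/r_t^2\le\theta$, as Lemma 3.3 requires. A reweighting changes each weight by at most half its value. Reweighting and rounding both preserve the conditional mean of every weight.

A search at level $j$ is $2^j$ times as accurate and $2^j$ times as expensive as one at level 0. The charge therefore measures both the noise and the work of a reweighting.

### 4.2 Regret analysis of the proposed algorithm

**Assumption 4.1 (Size parameters).** The realized input sequence always satisfies $\Gamma(\lambda)\le m$ and $\Gamma(\lambda\theta)\le M$.

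The next four lemmas concern one epoch and hold conditionally on the history before it. Terminal quantities are taken just before the state is erased, or at the end of round $T$. We first control the dictionary and the weighted covariance $X=\sum_ia_i\,u_i\otimes u_i$.

**Lemma 4.1 (Determinant bounds (C.1)).** At the end of the epoch,

$$\mathbb E\,2^{|D|}\le e^{2m},\qquad \mathbb E\sum\tau_t=\mathbb E|D|\le3m,$$

where the sum runs over arrivals. With probability at least $15/16$, we have $\ln\det(I+X/(\lambda\theta))\le32M$ throughout the epoch.

Each reweighting increases $\sum_ia_i\ln a_i$ in expectation. This limits the total charge.

**Lemma 4.2 (Total weight and charge (C.2)).** At the end of the epoch, $\mathbb E\sum_ia_i\le3N$ and $\mathbb EQ\le48NL$.

These estimates bound both the chance of a restart and the noise added to the gradient.

**Lemma 4.3 (Restart probability (C.3)).** The epoch ends in a restart with probability at most $1/2$.

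**Lemma 4.4 (Regret of one epoch (C.4)).** Against an admissible $f$, the expected regret in the epoch is at most $\frac{\sigma\lambda}2\|f\|^2+\frac{26\rho}\sigma$.

Summing over epochs gives the main result.

**Theorem 4.5 (Regret and cost (C.5)).** Under Assumptions 2.1 and 4.1, Algorithm 1 satisfies

$$\mathbb ER_T(f)\le\sigma\lambda\|f\|^2+\frac{52\rho}\sigma$$

for every admissible $f$. Its memory is always $O(m^2+ML)$, and its expected total time is $O(T(m^2+M)L^5)$.

With $\rho=m$, this is the regret bound of the exact method up to a constant factor. The theorem does not require the capacity condition.

### 4.3 The optimal trade-off between regret and cost

We now specialize to the capacity condition, and recall that $d=T^{\gamma/(1+\gamma)}$.

**Theorem 4.6 (Upper bound (D.1)).** Suppose that Assumption 2.1 and the capacity condition hold, and let $1\le B\le d^2$. With suitable parameters, Algorithm 1 has memory and expected amortized time per round $O(\gamma^{-2}BL^7)$, and for every $\|f\|\le1$,

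$$\mathbb ER_T(f)\le\Big(\sigma+\frac{52}{\sigma\gamma}\Big)\,TB^{-1/(2\gamma)}.$$

In particular, $B=d^2$ gives regret $O(d)$ at cost $\tilde O(d^2)$.

**Theorem 4.7 (Lower bound (D.2)).** Let $\gamma\in(0,1]$, $\sigma\le1/4$ and $B\ge1$. Consider a randomized learner that makes at most $BT$ kernel evaluations in expectation on each instance satisfying Assumption 2.1 and the capacity condition. There is such an instance, fixed in advance, and an $f$ with $\|f\|\le1$, for which

$$\mathbb ER_T(f)\ge\max\Big\{\frac T4(5B)^{-1/(2\gamma)},\ \frac{17^{-1/\gamma}}{10}\,d\Big\}.$$

The first term uses a block-diagonal kernel, as do the batch lower bounds of [15]. The second is the known statistical rate [16], included for completeness. Since $(T/d)^{2\gamma}=d^2$, regret $O(d)$ requires $B=\Omega(d^2)$, even when all computation other than kernel evaluation is free.

## 5 Comparison with existing guarantees

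Our results are theoretical, and we report no experiments. The table gives the cost per round at which each method guarantees regret $\tilde O(d)$, without logarithmic factors. Costs are capped at that of the exact method.

| Method | Losses | Cost | $\gamma=1/4$ | $\gamma=1/2$ |
|---|---|---|---|---|
| Exact kernel Newton [3] | curved | $T^2$ | $T^2$ | $T^2$ |
| Nyström forecaster [5] | square | $\min\{T^2,d^{4/(1-\gamma)}\}$ | $T^{16/15}$ | $T^2$ |
| The same, inputs known in advance [5] | square | $d^4$ | $T^{4/5}$ | $T^{4/3}$ |
| **Algorithm 1** (amortized) | curved | $d^2$ | $T^{2/5}$ | $T^{2/3}$ |
| Lower bound, Theorem 4.7 | curved | $d^2$ | $T^{2/5}$ | $T^{2/3}$ |

The cost of Algorithm 1 per round is sublinear in $T$ for every $\gamma<1$. The bounds of [5] hold with high probability, whereas our regret bound holds in expectation.

## 6 Conclusion and future work

Optimal regret for curved losses in an RKHS is attainable at a cost quadratic in the effective dimension, and this cost is necessary under kernel access. The Hessian needs only about $d$ terms, while the gradient is given about $d^2$. The Representer Theorem makes these two parts equally expensive to use.

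Our lower bound on cost uses a loss with a kink, so it does not exclude cheaper methods for smooth losses. It also does not apply to learners that read the inputs directly. High-probability regret, worst-case time in each round, and tuning without knowledge of $\gamma$ are left for future work.

## Appendix A. The derivation of Theorem 3.2

The function $\Phi$ is continuous and strongly convex, so it has a unique minimizer $h$. Substitute $h=h'-S/(\sigma\lambda)$. Then $\Phi$ becomes $\frac{\sigma\lambda}2\|h'\|^2$ plus a function of $h'_D$, and Lemma 3.1 gives $h'=\sum_{s\in D}\beta_s\phi_s$.

The gradient of $\Phi$ at such a point is

$$\sigma\sum_{s\in D}\big(\lambda\beta_s+w_s(h(x_s)-\hat y_s)\big)\phi_s.$$

Since $h_D=\mathbf K_D\beta-S_D/(\sigma\lambda)$, every coefficient vanishes for the vector $\beta$ in (4). Equation (5) is the Woodbury identity for $A$. ∎

## Appendix B. Proof for the direction search

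Draw $\epsilon$ uniformly from $\{-1,1\}^n$, and let

$$F(z)=z^\top Gz+\nu\|z-\epsilon\|_2^2.$$

Starting from $z=0$, perform $\lceil2n(\theta/\nu)\ln(8n)\rceil$ steps of randomized coordinate descent [17]. Each step draws $i$ uniformly and sets

$$z_i\leftarrow z_i-\frac{(Gz)_i+\nu(z_i-\epsilon_i)}{2\theta}.$$

Then evaluate $F(z)$ with $n$ further row products. Return $z$ if $F(z)\le\nu n/4$ and $\|z\|_\infty\le\Lambda$, and report failure otherwise. A returned vector has $z^\top Gz\le\nu n/4$ and $\|z-\epsilon\|_2\le\sqrt n/2$, so it satisfies (6).

Now assume the trace bound, and put $H=G+\nu I$. The minimizer of $F$ is $z^*=\nu H^{-1}\epsilon$, and $F(z^*)=\nu\epsilon^\top GH^{-1}\epsilon$. Each of the following events has probability at least $7/8$.

**(i) $F(z^*)\le\nu n/8$.** This follows from $\mathbb EF(z^*)=\nu\operatorname{tr}GH^{-1}\le\nu n/64$ and Markov's inequality.

**(ii) $\|z^*\|_\infty\le\Lambda-1$.** The rows of $\nu H^{-1}$ have norm at most 1. Hoeffding's inequality bounds the failure probability by $2ne^{-(\Lambda-1)^2/2}=1/8$.

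**(iii) $F(z)-F(z^*)\le\nu$ at the last iterate.** With $e=z-z^*$, the gap equals $e^\top He$. Since $H_{ii}\le2\theta$, a step in coordinate $i$ reduces it by at least $(He)_i^2/(2\theta)$. The expected reduction is at least

$$\frac{\|He\|_2^2}{2n\theta}\ge\frac\nu{2n\theta}\,e^\top He.$$

The initial gap is at most $F(0)=\nu n$, so the expected final gap is at most $\nu/8$. Markov's inequality gives the claim.

On all three events, $F(z)\le\nu(n/8+1)\le\nu n/4$. Also $\|z-z^*\|_2\le1$, so $\|z\|_\infty\le\Lambda$. The search therefore succeeds with probability at least $5/8$. ∎

## Appendix C. The proof of the regret and cost bounds

An epoch contains at most $T$ arrivals. Every search starts with $Q\le384NL$, and every reweighting adds at least 1 to $Q$. Thus there are at most $384NL+1$ passes through Step 4. All stopping times below are therefore bounded, and optional stopping applies.

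### C.1 Proof for the determinant bounds

For a finite-rank operator $Y\succeq0$, write $\Delta_\mu(Y)=\det(I+Y/\mu)$. Let $C$ be the sum of $\phi_s\otimes\phi_s$ over the arrivals so far in the epoch. Then $\ln\Delta_\mu(C)\le\Gamma(\mu)$.

For $\phi\in\mathcal H_K$ and a random $c\ge0$ with $\mathbb Ec\le2$, the rank-one determinant formula gives

$$\begin{aligned}
\mathbb E\,\frac{\Delta_\mu(Y+C+c\,\phi\otimes\phi)}{\Delta_\mu(Y+C)}
&=1+(\mathbb Ec)\langle\phi,(\mu I+Y+C)^{-1}\phi\rangle\\
&\le\big(1+\langle\phi,(\mu I+C)^{-1}\phi\rangle\big)^2
=\Big(\frac{\Delta_\mu(C+\phi\otimes\phi)}{\Delta_\mu(C)}\Big)^2.
\end{aligned} \tag{8}$$

**The dictionary.** Take $Y=A-\lambda I$. An arrival adds $c\,\phi_t\otimes\phi_t$ to $Y+C$, where $c$ has conditional mean $1+g_t^2\le2$. By (8), the ratio $\Delta_\lambda(Y+C)/\Delta_\lambda(C)^2$ is a supermartingale starting at 1. Hence $\mathbb E\Delta_\lambda(Y)\le e^{2m}$.

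Each addition to $D$ multiplies $\Delta_\lambda(Y)$ by $1+w_t\|\phi_t\|_{A^{-1}}^2=2$, so $\Delta_\lambda(Y)=2^{|D|}$. Jensen's inequality gives $\mathbb E|D|\le2m/\ln2\le3m$. The sampling rule gives $\mathbb E|D|=\mathbb E\sum\tau_t$.

**The atoms.** Take $\mu=\lambda\theta$, and define

$$Z=\ln\Delta_\mu(X+C)-2\ln\Delta_\mu(C)+2M.$$

This process starts at $2M$ and satisfies $Z\ge\ln\Delta_\mu(X)\ge0$.

An arrival adds $(1+g_t^2/r_t)\,\phi_t\otimes\phi_t$ to $X+C$, so $Z$ does not increase, by (8). Reweighting and rounding leave $C$ fixed and preserve the conditional mean of $X$. Since $\ln\det$ is concave, $Z$ is a nonnegative supermartingale. Its maximal inequality gives $\Pr(\sup Z>32M)\le1/16$. ∎

### C.2 Proof for the total weight and charge

Only arrivals change the expected total weight. By Cauchy–Schwarz, Lemma 4.1 and $m\le\rho$,

$$\mathbb E\sum_ia_i=\mathbb E\sum r_t\le T+\sqrt{3mT/\theta}\le T+\sqrt3\,TL\le3N.$$

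Before an arrival or a pass through Step 4, the total weight is at most $24N$. An arrival adds at most $1+\theta^{-1/2}\le2N$, and a pass multiplies each weight by at most $3/2$. Thus every weight is at most $36N$.

Let $V=\sum_ia_i\ln a_i$. Since $\ln(36N)\le4L$, we have $\mathbb EV\le12NL$ at the end of the epoch.

An arrival does not decrease $V$, because $r_t\ge1$. Rounding does not decrease it either, because it replaces a negative term by zero. For a reweighting we use

$$\tfrac12\big[(a+b)\ln(a+b)+(a-b)\ln(a-b)\big]-a\ln a\ge\frac{b^2}{2a}\qquad(|b|<a).$$

By (6) and $a_i<2^{j+1}$, the expected increase of $V$ in a reweighting at level $j$ is at least

$$\frac1{2^{j+2}}\cdot\frac{4^{j-1}}{\Lambda^2}\cdot\frac n4=\frac{c_j}4.$$

Therefore $\mathbb EQ\le4\,\mathbb EV\le48NL$. ∎

### C.3 Proof for the restart probability

By Lemma 4.1, the first condition in (7) occurs with probability at most $e^{2m}2^{-3m-3}\le1/8$. By Lemma 4.2 and Markov's inequality, each of the other two occurs with probability at most $1/8$.

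Consider a search at level $j$, and let $U_{il}=\langle u_i,u_l\rangle$ for the selected atoms. Then $G\preceq U/\lambda$, and the sum of $2^ju_i\otimes u_i$ over these atoms is at most $X$. Hence

$$\operatorname{tr}G(G+\nu I)^{-1}\le\ln\det(I+G/\nu)\le\ln\det\Big(I+\frac{2^jU}{\lambda\theta}\Big)\le\ln\Delta_{\lambda\theta}(X).$$

Whenever the last quantity is at most $32M\le n/64$, all $\kappa$ attempts fail with conditional probability at most $2^{-\kappa}$. By Lemma 4.1, a failed search ends the epoch with probability at most

$$\frac1{16}+(384NL+1)2^{-\kappa}\le\frac18.$$

The four causes together have probability at most $1/2$. ∎

### C.4 Proof for the regret of one epoch

Let $\Psi(h)=\Phi(h)-\sum g_s\hat y_s$, where the sum runs over the arrivals so far. We track the nonnegative quantity $\Psi(f)-\min\Psi$, which starts at $\frac{\sigma\lambda}2\|f\|^2$. If $h^*$ minimizes $\Psi$, then for every $\xi\in\mathcal H_K$,

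$$\min_h\{\Psi(h)+\langle\xi,h\rangle\}=\min\Psi+\langle\xi,h^*\rangle-\frac{\|\xi\|_{A^{-1}}^2}{2\sigma}. \tag{9}$$

**Rounds ended in Step 2.** These have nonpositive regret. If $\tau_t=0$, then either $g_t=0$ and (1) applies, or $\phi_t=0$ and $\hat y_t=f(x_t)=0$.

If $g_t(h_t(x_t)-\hat y_t)<0$, then $\hat y_t=\pm1$ and $g_t(v-\hat y_t)\ge0$ for all $v\in[-1,1]$, so (1) applies again. This case never occurs for the square loss with $|y_t|\le1$, which is why that loss needs no restriction on $f$.

**Arrivals.** An arrival adds $g_t(h(x_t)-\hat y_t)$ to $\Psi(h)$. With probability $\tau_t$ it also adds $\frac{\sigma g_t^2}{2\tau_t}(h(x_t)-\hat y_t)^2$. By (1), the expected increase of $\Psi(f)$ is at most $\ell_t(f(x_t))-\ell_t(\hat y_t)$.

The quadratic term is nonnegative. By (9), the increase of $\min\Psi$ is therefore at least

$$g_t(h_t(x_t)-\hat y_t)-\frac{\tau_t}{2\sigma}\ge-\frac{\tau_t}{2\sigma}.$$

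**Reweighting and rounding.** Each such operation adds to $S$ a vector $\xi$ of conditional mean zero. The expectation of $\Psi(f)$ is unchanged. By (9), that of $\min\Psi$ decreases by $\mathbb E\|\xi\|_{A^{-1}}^2/(2\sigma)$. For a reweighting, (6) gives

$$\|\xi\|_{A^{-1}}^2=\frac{4^{j-1}}{\Lambda^2}\,z^\top Gz\le\theta c_j.$$

For the rounding of one atom, $\mathbb E\|\xi\|_{A^{-1}}^2\le a_i(1-a_i)\theta$. This is at most $\theta$ times the probability of deleting the atom, and at most $T$ atoms are deleted in total.

Summing these changes and using $\Psi(f)\ge\min\Psi$ at the end, we bound the expected regret by

$$\frac{\sigma\lambda}2\|f\|^2+\frac{\mathbb E\sum\tau_t+\theta\,\mathbb EQ+\theta T}{2\sigma}\le\frac{\sigma\lambda}2\|f\|^2+\frac{3m+48\rho+\rho}{2\sigma}.$$

The lemma follows from $m\le\rho$. ∎

### C.5 Proof for the main theorem

By Lemma 4.3, the $e$-th epoch is started with probability at most $2^{1-e}$. The expected number of epochs is thus at most 2, and Lemma 4.4 gives the regret bound.

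**Memory.** At the end of a round there are $O(L)$ occupied levels, each with fewer than $n$ atoms. A round adds at most one atom. We store the atoms in lists by level, together with the dictionary, $P$ and $S_D$. A search needs $O(n+m)$ more units, since $G$ is never stored. The total is $O(ML+m^2)$.

**Steps 1–3.** By (4) and (5), computing $h_t(x_t)$ and $\tau_t$ takes time $O(nL+m^2)$. When $D$ grows, block inversion updates $P$ in time $O(m^2)$, and the new entry of $S_D$ takes time $O(nL)$. Changing one atom updates $S_D$ in time $O(m)$.

**Step 4.** For $q=\sum_lz_lu_l$, we maintain $q_D$ in time $O(m)$ per coordinate update. By (5), the row product $(Gz)_i=\langle u_i,A^{-1}q\rangle$ then costs $O(n+m^2)$.

A search can occur only if $n\le T$, so $\ln n$, $\Lambda^2$ and $\kappa$ are all $O(L)$. A pass at level $j$ therefore costs

$$O\big(\kappa\,2^jn\ln n\,(n+m^2)\big)=O\big(c_jL^3(n+m^2)\big).$$

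By (7), the charges of all passes in an epoch except the last sum to at most $384NL$. The last pass, successful or not, has $c_j\le2^jn\le24N$. Since $NL=TL^2$, every epoch takes time $O(T(M+m^2)L^5)$. The bound on the expected number of epochs completes the proof. ∎

## Appendix D. The proof of the optimal trade-off

### D.1 Proof for the upper bound

Choose

$$\lambda=TB^{-1/(2\gamma)},\qquad m=\frac{\sqrt B}\gamma,\qquad\rho=\frac\lambda\gamma,\qquad M=\frac{BL^{2\gamma}}\gamma.$$

Since $B\le d^2$, we have $\lambda\ge d\ge\sqrt B\ge1$, so $\rho\ge m\ge1$. By (2), $\Gamma(\lambda)\le m$. Moreover $\lambda\theta\ge\lambda^2/(TL^2)$, so

$$\Gamma(\lambda\theta)\le\gamma^{-1}(TL/\lambda)^{2\gamma}=M.$$

Assumption 4.1 holds, and Theorem 4.5 gives the result. ∎

### D.2 Proof for the lower bound

For an integer $k\ge1$, put $\delta=k^{-1/(2\gamma)}$. The inputs are pairs $(c,y)\in\{1,\dots,k\}\times\{-1,1\}$. The kernel is the inner product of the features $\sqrt k\,\delta y\,e_c\in\mathbb R^k$, so $K(x,x)=k^{1-1/\gamma}\le1$.

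Every input sequence has a Gram matrix of rank at most $k$ and trace $Tk^{1-1/\gamma}$. Hence

$$d_{\rm eff}(\mu)\le\min\{k,\ Tk^{1-1/\gamma}/\mu\}\le k^{1-\gamma}\big(Tk^{1-1/\gamma}/\mu\big)^\gamma=(T/\mu)^\gamma,$$

and the capacity condition holds. For each term of the bound we use a random instance. Some fixed instance then has at least the average regret.

**The computational term.** Take $k=\lceil4B\rceil\le5B$. Draw the inputs $x_t=(c_t,y_t)$ independently and uniformly, and let

$$\ell_t(u)=\tfrac12|u-\delta y_t|+\tfrac18(u-\delta y_t)^2.$$

This loss satisfies Assumption 2.1 with $\sigma=1/4$. The unit vector $f=k^{-1/2}\sum_ce_c$ has $f(x_t)=\delta y_t$ and suffers no loss.

We may reveal all past inputs to the learner. Condition on the past and on its random choices. The value $K(x_t,x_t)$ is constant, and $K(x_t,(c,y))=0$ unless $c=c_t$.

Consider the evaluations made before the prediction when all answers of the second kind are zero. Suppose that they involve $q\le k$ distinct indices $c$. The learner finds $c_t$ with probability $q/k$. Its expected number of evaluations in this round is at least

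$$\sum_{i=1}^q\Big(1-\frac{i-1}k\Big)\ge\frac q2.$$

The expected number of rounds in which it finds $c_t$ is therefore at most $2BT/k\le T/2$. In every other round, $y_t$ is uniform given what the learner has seen, so its expected loss is at least $\delta/2$. The expected regret is at least $T\delta/4\ge\frac T4(5B)^{-1/(2\gamma)}$.

**The statistical term.** Take $k=\lceil16d\rceil\le17d$, so that $\delta\le1/4$. Draw uniform signs $\epsilon_1,\dots,\epsilon_k$. Present the inputs $(c,1)$ cyclically. Use the loss $(u-Y_t)^2/4$, where the labels $Y_t\in\{-1,1\}$ are independent given the signs and have mean $\delta\epsilon_{c_t}$.

Against the unit vector $f=k^{-1/2}\sum_c\epsilon_ce_c$, the expected regret in round $t$ is $\frac14\mathbb E(\hat y_t-\delta\epsilon_{c_t})^2$.

The index $c_t$ has appeared at most $T/k$ times before round $t$. The Kullback–Leibler divergence between the histories under the two values of $\epsilon_{c_t}$ is thus at most

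$$\frac Tk\,\delta\ln\frac{1+\delta}{1-\delta}\le3Tk^{-1-1/\gamma}\le\frac3{256}.$$

By Pinsker's inequality, $\hat y_t\epsilon_{c_t}\le0$ with probability at least $2/5$. The expected regret is therefore at least $T\delta^2/10\ge17^{-1/\gamma}d/10$. ∎
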